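\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of Geometric Convergence of the EM Iteration\\
for Nonsingular Nonnegative Systems with a Positive Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear system with a nonsingular nonnegative matrix and a positive solution, Chae and Walker showed that the EM iteration, from any positive start, eventually contracts the Kullback--Leibler divergence to the solution by an explicit factor. We prove their theorem in two displayed lines, without Pinsker's inequality or any reverse form of it. A variant of the argument gives a contraction at every step after the first and improves their constant $1/3$ to any number below $2$; no number above $2$ works for all systems. As in the original proof, the columns of the matrix are scaled to sum to one, and an example shows that this scaling is necessary.
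\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the linear system
\[
	Ax=b,
\]
where $A=(a_{ij})$ is a nonsingular $m\times m$ matrix with nonnegative entries and the solution $x^*=A^{-1}b$ is positive. Given a positive vector $x_0$, the EM iteration for this system is
\begin{equation}\label{eq:update}
	x_{n+1,j}=\frac{x_{n,j}}{a_{\cdot j}}\sum_i a_{ij}\frac{b_i}{b_{n,i}},
	\qquad b_n=Ax_n,\quad a_{\cdot j}=\sum_i a_{ij}.
\end{equation}
In imaging it is named after Richardson \cite{richardson} and Lucy \cite{lucy}. Vardi and Lee \cite{vardi} developed it as a general method for positive linear inverse problems.

Convergence of \eqref{eq:update} is classical; see Csisz\'ar and Tusn\'ady \cite{csiszar} and Iusem \cite{iusem}. Zhao \cite{zhao} has a particularly short proof, together with an $O(1/n)$ bound on the gap in log-likelihood. Near its limit, the speed of an EM algorithm is governed by the ratio of observed to complete information. This goes back to Dempster, Laird and Rubin \cite{dempster}, and recent treatments include \cite{kunstner,wang}.

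Chae and Walker \cite[Theorem 2.1]{chae} obtained an explicit geometric rate. After the system is rescaled so that $b$ and the columns of $A$ sum to one, every sufficiently late step reduces the Kullback--Leibler (KL) divergence between $x^*$ and $x_n$ by at least the fraction $\min_j x_j^*/(3\|A^{-1}\|_1^2)$. Theirs is the only proof of this bound that we know. It shows that a step gains at least the divergence between $b$ and $b_n$, and then compares the two divergences by way of total variation. One is bounded from below by Pinsker's inequality, and the other from above by a chain of estimates involving the $\chi^2$ divergence.

In this paper we keep the first step and remove both of these global estimates. Since the theorem concerns only large $n$, a single expansion of the logarithm handles the two divergences at once. What remains is a ratio of quadratic forms, from which the constant can be read off. The tools are standard, and their sources are given in Section~\ref{sec:comparison}. Our contribution is the shorter argument and the optimal numerical constant.

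The rescaling matters for the statement. In \cite{chae} the rate is printed with $\|A^{-1}\|_1$, while the proof begins by replacing $A$ with its rescaled version. We prove the theorem with the rescaled matrix, which is what that proof establishes. With the unscaled matrix the inequality is false in general; see Section~\ref{ssec:illustration}.

Section~\ref{sec:main} contains the proof, a non-asymptotic variant and an example. Section~\ref{sec:comparison} compares the proof with earlier arguments, and Section~\ref{sec:discussion} comments on its scope.

\subsection*{Notation}
Inequalities for vectors and matrices are entrywise, and a dot in place of an index indicates a sum over it, as in $b_\cdot=\sum_i b_i$. We write $\|\cdot\|_1$ for the $\ell_1$-norm and for the matrix norm it induces. For positive probability vectors, $D(u,v)=\sum_j u_j\log(u_j/v_j)$. The relation $f\sim g$ means $f=(1+o(1))g$.

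\section{Convergence with a geometric rate}\label{sec:main}

\subsection{Proof of the Chae--Walker theorem}\label{ssec:proof}

A nonsingular matrix has no zero row or column, so $b$ and all $a_{\cdot j}$, $x_n$ and $b_n$ are positive. Following \cite{chae}, put
\[
	\widetilde A=(a_{ij}/a_{\cdot j}),\qquad
	\widetilde b=b/b_\cdot,\qquad
	\widetilde x=(x_j a_{\cdot j}/b_\cdot)_{j=1}^m .
\]
Then $\widetilde A\widetilde x^*=\widetilde b$, and $(\widetilde x_n)$ is the sequence \eqref{eq:update} for this system. The columns of $\widetilde A$, and $\widetilde b$ and $\widetilde x^*$, are probability vectors. So are $\widetilde x_n$ and $\widetilde A\widetilde x_n$ for $n\ge1$, as one sees by summing the update over $j$.

All that we need about $D$ is visible when its definition is written as
\begin{equation}\label{eq:omega}
	D(u,v)=\sum_j u_j\,\omega\Big(\frac{v_j-u_j}{u_j}\Big),
	\qquad \omega(t)=t-\log(1+t).
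\end{equation}
The function $\omega$ decreases strictly to $\omega(0)=0$ and then increases strictly, with $\omega(t)\sim t^2/2$ as $t\to0$. Hence $D\ge0$. Also, for fixed $u$, if $D(u,v)\to0$ then $v\to u$ and $D(u,v)\sim\frac12\sum_j(v_j-u_j)^2/u_j$.

The theorem of Chae and Walker is the case $\delta=\gamma/3$ of the following.

\begin{theorem}\label{thm:rate}
Let $A\ge0$ be nonsingular, let $x^*=A^{-1}b>0$ and $x_0>0$, and put
\[
	\gamma=\frac{\min_j\widetilde x_j^*}{\|\widetilde A^{-1}\|_1^2}.
\]
For every $\delta<\gamma$, there is an $N$ such that the iterates \eqref{eq:update} satisfy
$D(\widetilde x^*,\widetilde x_{n+1})\le(1-\delta)D(\widetilde x^*,\widetilde x_n)$ for all $n\ge N$.
\end{theorem}

\begin{proof}
Drop the tildes and let $n\ge1$. By concavity of the logarithm,
\begin{equation}\label{eq:gain}
	D(x^*,x_n)-D(x^*,x_{n+1})
	=\sum_j x_j^*\log\sum_i a_{ij}\frac{b_i}{b_{n,i}}
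	\ge\sum_{i,j}x_j^*a_{ij}\log\frac{b_i}{b_{n,i}}
	=D(b,b_n).
\end{equation}
The left side telescopes, so $D(b,b_n)\to0$. Thus $b_n\to b$ and $h=x_n-x^*\to0$. We may assume that $h$ is never zero, since $x^*$ is a fixed point. By \eqref{eq:omega}, and then by the Cauchy--Schwarz inequality in the numerator with $\sum_i b_i=1$,
\begin{equation}\label{eq:ratio}
	\frac{D(b,b_n)}{D(x^*,x_n)}
	\sim\frac{\sum_i(Ah)_i^2/b_i}{\sum_j h_j^2/x_j^*}
	\ge\frac{\|Ah\|_1^2}{\|h\|_1^2/\min_j x_j^*}
	\ge\gamma .
\end{equation}
So the gain in \eqref{eq:gain} is at least $\delta D(x^*,x_n)$ for all large $n$.
\end{proof}

\subsection{A non-asymptotic bound}

The proof of the original theorem is now complete. If the two quadratic forms in \eqref{eq:ratio} are compared along the whole segment from $x_n$ to $x^*$, there is no need to wait for large $n$.

\begin{theorem}\label{thm:every}
Under the assumptions of Theorem~\ref{thm:rate}, let $\mu_n$ be the smallest of the entries of $\widetilde x^*$ and $\widetilde x_n$, and put $\delta_n=2\mu_n/\|\widetilde A^{-1}\|_1^2$. Then
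\[
	D(\widetilde x^*,\widetilde x_{n+1})\le(1-\delta_n)D(\widetilde x^*,\widetilde x_n)
	\qquad\text{for every } n\ge1 .
\]
Moreover $\delta_n\to2\gamma$, so the conclusion of Theorem~\ref{thm:rate} holds for every $\delta<2\gamma$.
\end{theorem}

\begin{proof}
Drop the tildes. For $0\le t\le1$, let $h=x_n-x^*$, $z=x_n-th$ and
\[
	f(t)=D(Az,b_n)-\delta_n D(z,x_n).
\]
The entries of $h$ sum to zero, and so do those of $Ah$. This gives $f(0)=f'(0)=0$. It also gives $|h_j|\le\|h\|_1/2$, whence $\sum_j h_j^2\le\|h\|_1^2/2$. Since $Az$ is a positive probability vector and $z_j\ge\mu_n$, the Cauchy--Schwarz inequality yields
\[
	f''(t)=\sum_i\frac{(Ah)_i^2}{(Az)_i}-\delta_n\sum_j\frac{h_j^2}{z_j}
	\ge\|Ah\|_1^2-\frac{\|h\|_1^2}{\|A^{-1}\|_1^2}\ge0 .
\]
Therefore $f(1)\ge0$, that is, $D(b,b_n)\ge\delta_nD(x^*,x_n)$. The first claim now follows from \eqref{eq:gain}, and the second from $x_n\to x^*$.
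\end{proof}

The fractions $\delta_n$ have an explicit positive lower bound. Write $\mu=\min_j\widetilde x_j^*$ and $D_1=D(\widetilde x^*,\widetilde x_1)$. By \eqref{eq:gain}, and keeping only the $j$th term in \eqref{eq:omega},
\[
	D_1\ge D(\widetilde x^*,\widetilde x_n)
	\ge\widetilde x_j^*\{\log(\widetilde x_j^*/\widetilde x_{n,j})-1\}.
\]
Thus $\mu_n\ge\mu e^{-1-D_1/\mu}$, and for every $n\ge1$,
\[
	D(\widetilde x^*,\widetilde x_n)\le\big(1-2\gamma e^{-1-D_1/\mu}\big)^{n-1}D_1 .
\]

\subsection{Illustration}\label{ssec:illustration}

For $c>0$ and $0<s<1$, take
\[
	A=\frac c2\begin{pmatrix}1+s&1-s\\1-s&1+s\end{pmatrix},\qquad
	x^*=\frac12\begin{pmatrix}1\\1\end{pmatrix},\qquad b=cx^*.
\]
Here $\widetilde x=x$, $\widetilde A=A/c$, $\|\widetilde A^{-1}\|_1=1/s$ and $\gamma=s^2/2$. Write $x_n=\frac12(1+\epsilon_n,1-\epsilon_n)^T$, starting from $0<\epsilon_0<1$. Substitution gives
\[
	\epsilon_{n+1}=\frac{(1-s^2)\epsilon_n}{1-s^2\epsilon_n^2},\qquad
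	D(x^*,x_n)=-\tfrac12\log(1-\epsilon_n^2).
\]
The $\epsilon_n$ are positive and tend to zero, so
\begin{equation}\label{eq:example}
	\frac{D(x^*,x_{n+1})}{D(x^*,x_n)}\longrightarrow(1-s^2)^2=1-(4-2s^2)\gamma .
\end{equation}

Taking $s$ close to $1$ shows that, for each $C>2$, the conclusion of Theorem~\ref{thm:rate} can fail with $\delta=C\gamma$. In this sense the constant $2$ of Theorem~\ref{thm:every} is optimal.

The example also shows why the rate must be expressed through $\widetilde A$. With $c=4$ and $s=1/2$ we have $A=\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ and $\|A^{-1}\|_1=1/2$. Inserting this unscaled norm into the formula of \cite{chae} would give $\delta=2/3$, and so an eventual ratio of at most $1/3$. The limit in \eqref{eq:example} is $9/16$.

\section{Comparison with other arguments}\label{sec:comparison}

Inequality \eqref{eq:gain}, and its use to show that $x_n\to x^*$, are as in \cite{chae}; more general forms appear in \cite{iusem} and \cite[Lemma 3]{zhao}. The arguments differ in how a rate is then extracted, as summarized in Table~\ref{tab:comparison}.

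\begin{table}[ht]
\centering
\caption{How the two KL divergences are compared, and the resulting contraction.}
\label{tab:comparison}
\smallskip
\begin{tabular}{l|lll}
\hline
 & Facts used about $D$ & Fraction gained & Valid for\\
\hline
Chae and Walker & Pinsker's inequality, and a reverse & $\gamma/3$ & large $n$\\
 & bound through $\chi^2$ & & \\
Theorem~\ref{thm:rate} & $t-\log(1+t)\sim t^2/2$ & any $\delta<\gamma$ & large $n$\\
Theorem~\ref{thm:every} & second derivative on a segment & $\delta_n\to2\gamma$ & all $n\ge1$\\
\hline
\end{tabular}
\end{table}

\subsection{Bounds through total variation}

The proof in \cite{chae} quotes Pinsker's inequality for the numerator in \eqref{eq:ratio}. For the denominator, it bounds the logarithm by a tangent, rearranges the result as a $\chi^2$ divergence with weights $1/x_{n,j}$, reaches total variation by two further estimates, and replaces the weights by their limits. Display \eqref{eq:ratio} takes the place of all these steps. Its Cauchy--Schwarz bound is the infinitesimal form of Pinsker's inequality, familiar from the proof that negative entropy is strongly convex \cite{beck}; the global inequality is neither quoted nor derived. The constant improves because $D$ is asymptotically half of the $\chi^2$ divergence, a factor that the tangent bound gives away.

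\subsection{Local theory of the EM algorithm}

The quadratic approximation of the KL divergence is classical. The two forms in \eqref{eq:ratio} are the observed and complete information of \cite{dempster}. The usual local theory reaches their ratio by differentiating the update map and locating the spectrum of its Jacobian \cite{dempster,wang}. That route identifies the local rate of a given system more precisely. To deduce Theorem~\ref{thm:rate} from it, however, one would still need global convergence, the expansion of $D$ and the estimate in \eqref{eq:ratio}. These already make up our whole proof, in which the update map is never differentiated.

\subsection{Comparison of second derivatives}

The device in Theorem~\ref{thm:every}, comparing two divergences through their quadratic forms along a segment, comes from the study of contraction coefficients. See Choi, Ruskai and Seneta \cite{choi}, and \cite[Lemma 4.1]{belzig} for a two-sided version. In optimization it appears as relative strong convexity \cite{lu}, which is applied to EM in \cite{kunstner}.

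\section{Discussion}\label{sec:discussion}

Nonsingularity enters the two proofs only through the inequality $\|\widetilde Ah\|_1\ge\sigma\|h\|_1$, where $\sigma=1/\|\widetilde A^{-1}\|_1$. Both theorems therefore extend to a rectangular $A\ge0$ of full column rank, provided that $b>0$ and the system has a positive solution. One simply replaces $1/\|\widetilde A^{-1}\|_1$ by $\sigma=\min_{\|h\|_1=1}\|\widetilde Ah\|_1$.

We have not revisited the other results of \cite{chae}, which concern systems with many solutions or none and the reduction of signed matrices to nonnegative ones. For convergence on singular or inconsistent nonnegative systems, a short proof is already available in \cite{zhao}.

\end{document}
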